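# Switches Times Duels: A Tight Lower Bound for Budgeted Adversarial Utility-based Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adversarial utility-based dueling bandit problem with $K$ arms, $T$ rounds and a best arm of total gain at most $G$. The REX3 algorithm has regret $\mathcal O(\sqrt{KG\ln K})$, but it may compare two distinct arms, and change its pair, in almost every round. We determine how far these two expenses can be cut. With at most $N$ duels between distinct arms and at most $S$ changes of pair, the minimax regret is

$$\min\left\{G,\ \sqrt{\frac{KGT}{N}}+\min\left(\sqrt{\frac{KGT}{S}},\ \frac{KT^2}{NS}\right)\right\}$$

up to universal constant factors, for all values of the five parameters. Because of the last term, the two budgets together can be polynomially more harmful than either one alone.

## 1. Introduction

In the *utility-based dueling bandit problem*, the learner picks two arms at each round. She earns the mean of their hidden rewards and is told only how the two compare. Gajane, Urvoy and Clérot (2015) studied this game against an adversary. Their REX3 algorithm has regret $\mathcal O(\sqrt{KG\ln K})$ when the best arm gains at most $G$. They also proved an $\Omega(\sqrt{KT})$ lower bound, so the worst-case regret leaves little room for improvement.

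There is much more room in what the algorithm consumes. In the motivating application, arms are rankers of a search engine and a duel is an interleaving experiment. Two rankers must be run whenever the arms differ, and a new experiment must be deployed whenever the pair changes. REX3 incurs each expense $\Theta(T)$ times, even when all rewards are zero.

These expenses are linked by a feature that Gajane et al. call a "structural bias toward exploitation". A learner who commits to one arm plays it against itself, and then observes nothing. To look again she must spend both a switch and a duel. This article measures the consequence.

### Main contribution

Write

$$F=\min\left\{G,\ \sqrt{\frac{KGT}{N}}+\min\left(\sqrt{\frac{KGT}{S}},\ \frac{KT^2}{NS}\right)\right\}.\tag{1}$$

Our main result is that every algorithm limited to $S$ switches and $N$ duels between distinct arms has worst-case regret $\Omega(F)$.

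The term $KT^2/(NS)$ cannot be obtained by treating the budgets separately. For instance, fix $K$ and let $G=T$. A limit of $T^{1/2}$ switches alone permits regret of order $T^{1/2}$. A limit of $T^{3/4}$ duels alone permits $T^{5/8}$. The two limits together force $T^{3/4}$.

We also construct an algorithm with regret $\mathcal O(F)$ that respects both budgets with probability one. The two bounds match without any logarithmic gap.

### Outline

Section 2 reviews related work and defines the budgeted game. Section 3 describes the algorithm. Section 4.1 gives its guarantee and Section 4.2 gives the lower bound. Section 5 works through examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Previous Work and Notations

### 2.1. Limited switches and limited observations

With a unit cost per switch, classical adversarial bandits have minimax regret $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). See Gan (2026) for the logarithmic factor and Cesa-Bianchi et al. (2026) for feedback graphs. With a budget of $S$ switches the rate is $\tilde\Theta(T\sqrt{K/S})$ (Altschuler and Talwar, 2018).

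Budgets on observations were studied by Cesa-Bianchi et al. (2005). For bandits with $N$ observations the rate is $T\sqrt{K/N}$ (Audibert and Bubeck, 2010). The two square roots in (1) are the counterparts of these known rates.

Two works are closest to ours.

- Shi, Lin and Jiao (2022) obtain $\mathcal O(\sqrt T)$ regret with switching costs when the learner holds two arms, observes both in every round, and is charged only for the one she designates.
- Cheng, Zhou and Ji (2023) combine unit switching costs with a budget of $N$ observations, which may concern arms that are not played. They find the rate $\tilde\Theta(T\sqrt{K/N})$, the same as without switching costs.

In both models the learner can observe a rival arm while collecting the full reward of her favorite. This is impossible in a duel. We know of no earlier regret bound in which the two budgets multiply.

### 2.2. Previous work on dueling bandits

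Ailon, Karnin and Joachims (2014) proposed the adversarial utility-based model and the Sparring reduction. Gajane et al. (2015) introduced an estimator that measures each arm against the learner's own strategy. Their Corollary 1 bounds the regret of REX3 by $K\ln K/\gamma+\mathcal O(\gamma\,\mathbb G_{max})$. Sparring with Tsallis-INF gives $\mathcal O(\sqrt{KT})$ (Zimmert and Seldin, 2021). Agarwal et al. (2022) limit the number of batches under stochastic preferences.

The lower bound of Gajane et al. simulates a duel by two successive classical pulls. That reduction needs stationary rewards, and it turns a constant pair of distinct arms into a switch at every round. We therefore argue directly.

### 2.3. Adversarial dueling bandits with budgets

Let $K\ge2$. The environment fixes $\mathbf x(1),\dots,\mathbf x(T)\in[0,1]^K$ in advance. At round $t$ the learner picks $(a_t,b_t)$, gains $\frac12(x_{a_t}(t)+x_{b_t}(t))$, and observes only
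$$y_t=x_{b_t}(t)-x_{a_t}(t).$$
This is the identity transfer function analyzed by Gajane et al. For binary rewards it is win/tie/loss feedback. We write $\mathbb G_{alg}$ for the learner's total gain and $\mathbb G_{max}=\max_i\sum_t x_i(t)$.

Round $t$ is a *proper duel* if $a_t\ne b_t$. It is a *switch* if $t\geq2$ and $(a_t,b_t)\neq(a_{t-1},b_{t-1})$. An *$(S,N)$-algorithm* is a randomized algorithm that never makes more than $S$ switches or more than $N$ proper duels. For integers $S\ge1$ and $1\le N\le T$, and real $1\le G\le T$, let

$$R^*=\inf_{(S,N)\text{-algorithms}}\ \ \sup_{\mathbf x:\ \mathbb G_{max}\le G}\ \big(\mathbb G_{max}-\mathbb E\,\mathbb G_{alg}\big).$$

All five parameters are known to the learner. Taking $G=T$ leaves the rewards unrestricted. The constants in our $\mathcal O(\cdot)$ and $\Omega(\cdot)$ bounds are universal.

## 3. The Watch-and-Bet Algorithm

Algorithm 1 works in epochs of $L=mB$ rounds, each made of $m$ blocks of $B$ rounds. The parameter $B$ controls the number of switches, and $m$ controls the number of proper duels. The last epoch is completed with fictitious rounds of zero reward and zero feedback.

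> **Algorithm 1: Watch-and-Bet**
>
> **Parameters:** an integer $m\ge2$ and a power of two $B\ge2$.
>
> **Initialization:** $\gamma=1/B$, $L=mB$, $\beta=2^{-12}/(KL)$, $\eta=\beta\sqrt K$, and $C=0\in\mathbb R^K$. Let $\Delta_\gamma$ be the set of probability vectors with all entries at least $\gamma/K$.
>
> **For each epoch:**
>
> 1. Let $p$ maximize $\langle p,C\rangle+\frac2\eta\sum_i\sqrt{p_i}$ over $\Delta_\gamma$.
> 2. Let $\ell_i$ be the largest power of two not exceeding $B\min(1,Kp_i)$. Set $q_i=Bp_i/(4\ell_i)$.
> 3. Draw $a\sim p$. Independently, draw a challenger $b$, equal to $i$ with probability $q_i$. With the remaining probability there is no challenger: play $(a,a)$ for the whole epoch and skip steps 4–6.
> 4. Cut each block into windows of $\ell_b$ rounds. Select one window uniformly in each block. Choose one of the $m$ selected windows uniformly to be *watched*.
> 5. Play $(a,b)$ throughout the watched window. Run BET in the other selected windows. Play $(a,a)$ elsewhere.
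> 6. Let $Y$ be the total feedback in the watched window. Set $\hat c_b=4mY/p_b$ and add $\hat c_b+\beta\hat c_b^2$ to $C_b$.
>
> **BET, on a window with rounds $1,\dots,\ell$:**
>
> - Draw $s$ with probability $\pi_s=(\ell+2s-1)/(2\ell^2)$.
> - Before round $s$, play $(a,a)$ or $(b,b)$ according to one fair coin.
> - At round $s$, play $(a,b)$ and observe $y$.
> - For the rest of the window, play $(b,b)$ with probability $(1+y)/2$ and $(a,a)$ otherwise, according to one draw.

Step 1 uses the square-root regularizer of Audibert and Bubeck (2010) and Zimmert and Seldin (2021). In step 2, the constraint $p_i\ge1/(KB)$ gives

$$1\le\ell_i\le B\min(1,Kp_i)\le B\sqrt{Kp_i},\qquad q_i\le\tfrac12\left(p_i+\tfrac1K\right).\tag{2}$$

Hence $\sum_iq_i\le1$, and step 3 is well defined. The case $a=b$ is allowed. Unlikely arms are tried about as often as average ones, but for shorter windows. This is what avoids logarithmic factors.

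Step 5 separates learning from earning. A long watched window needs few switches, but it can produce a large update, which costs regret of second order. The same cause makes bets profitable: when the reward difference has a large sum over a window, one duel predicts the later ones on average. The idea of letting a two-arm strategy inside each stretch pay for a coarse outer update comes from Shi et al. (2022). Here that strategy sees only one duel per window.

Step 6 follows REX3 in using the learner's own distribution as the reference. The term $\beta\hat c_b^2$ is an optimistic bias in the spirit of EXP3.P (Auer et al., 2002).

## 4. Analysis

### 4.1. Upper bound for Watch-and-Bet

The upper bound only requires that, given the past and the pair played,

$$|y_t|\le1,\qquad\mathbb E\,y_t=x_{b_t}(t)-x_{a_t}(t),\qquad\mathbb E\,y_t^2\le x_{a_t}(t)+x_{b_t}(t).\tag{3}$$

Exact feedback satisfies (3).

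Fix an epoch and condition on everything before it. Let $X_i$ be the total reward of arm $i$ in the epoch, and let $P=\langle p,X\rangle$. Set $\hat c_i=0$ for every arm that is not the challenger.

**Lemma 1.** *For every arm $i$, $\mathbb E\,\hat c_i=X_i-P$.*

*Proof.* Given $(a,b)$, the watched window is uniform among the $L/\ell_b$ windows of the epoch. So $Y$ has conditional mean $\frac{\ell_b}L(X_b-X_a)$. Therefore $\mathbb E\,\hat c_i=q_i\frac{4m}{p_i}\frac{\ell_i}L(X_i-P)=X_i-P$. ∎

Now fix $a$, $b$ and a window with rounds numbered $1,\dots,\ell$. Put $d_t=x_b(t)-x_a(t)$ and $Q_s=d_s+\dots+d_\ell$, and define

$$V=\frac{Q_1^2}{\ell}+\frac1{\ell^2}\sum_{s=1}^\ell Q_s^2,\qquad\nu=\frac1\ell\sum_{t=1}^\ell\big(x_a(t)+x_b(t)\big).$$

**Lemma 2.** *Let $Z$ be the gain of BET in the window minus the gain of arm $a$ there. Then*
$$\mathbb EZ\ge\frac{Q_1}2+\frac V8-\frac{3\nu}8\qquad\text{and}\qquad\mathbb EZ^2\le5\ell(V+\nu).$$

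The proof is in Appendix A.1. The profit $V/8$ pays for the quadratic terms in the regret analysis.

**Theorem 1.** *Under (3), Algorithm 1 satisfies*
$$\mathbb G_{max}-\mathbb E\,\mathbb G_{alg}\le2^{13}\frac{Km}\gamma+2\gamma\,\mathbb G_{max}.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbb G_{max}-\mathbb G_{alg}\le2^{13}\frac{Km}\gamma\Big(1+\ln\frac2\delta\Big)+2\gamma\,\mathbb G_{max}.$$
*If $L\le T$, the algorithm makes at most $10\gamma T$ switches and at most $2T/m+2\gamma T$ proper duels.*

The proof is in Appendix A. For $m=2$, the bound has the form of Corollary 1 of Gajane et al. without the factor $\ln K$. Tuning the parameters gives the following.

**Corollary 1.** $R^*=\mathcal O(F)$.

*Proof.* Every algorithm has regret at most $G$. We prove two further bounds, which together with this one give the claim.

*First bound: if $S\le N$, then $R^*=\mathcal O\big(\sqrt{KGT/N}+KT^2/(NS)\big)$.*

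Take $m=\lceil4T/N\rceil$. Let $B$ be the least power of two that is at least $\max\{10T/S,\sqrt{G/(Km)}\}$. Then $KmB+G/B$ has the stated order. If $mB\le T$, Theorem 1 gives this regret with at most $S$ switches and at most $N/2+S/5\le N$ proper duels. If $mB>T$, the trivial bound $G\le KmB$ suffices.

*Second bound: $R^*=\mathcal O\big(\sqrt{KGT/\min(S,N)}\big)$.*

For $S\le2$ this follows from $R^*\le G$. Otherwise we use mini-batches, as in Arora et al. (2012). Let $n=\lfloor\min(S/3,N)\rfloor$ and $h=\lceil T/n\rceil$. Pad the game with zeros and cut it into $n$ batches of $h$ rounds. Run Algorithm 1 with $m=2$ on the $n$-round game whose rewards are the batch averages.

When it asks for $(a,b)$, play that pair at one uniformly chosen round of the batch and return the feedback. In the other rounds play $(a,a)$ or $(b,b)$ according to one fair coin. This uses at most $3n$ switches and $n$ proper duels. The feedback satisfies (3) for the averaged game, and the true expected gain is $h$ times the simulated one.

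The regret is therefore $\mathcal O(KhB+G/B)$, which is $\mathcal O(Kh+\sqrt{KGh})$ for the best $B$. It is also at most $G$, and $\min(G,Kh)\le\sqrt{KGh}$. Finally, $h=\mathcal O(T/\min(S,N))$. ∎

### 4.2. Lower bound for budgeted dueling bandits algorithms

Fix an $(S,N)$-algorithm. Let $R$ be its worst expected regret over sequences with $\mathbb G_{max}\le G$. The all-zero sequence shows that $R\ge0$.

For an integer $1\le w\le T$, put $n=\lfloor T/w\rfloor$ and $T'=nw\ge T/2$. Cut the first $T'$ rounds into $n$ *periods* of $w$ rounds. All later rewards will be zero. A *cell* is a pair made of a period and an arm. It is *opened* when that arm takes part in a proper duel during that period.

The main construction gives each cell one Bernoulli reward, frozen for the whole period, and makes one arm slightly better than the others. With $w\approx N/S$, the learner opens only $\mathcal O(S)$ cells, however she arranges her $N$ duels.

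Freezing also helps the learner: after opening a cell of value one, she can collect it for the rest of the period. We control this by making ones rare. If their frequency is $\mu$, failing to find the better arm costs about $T\sqrt{\mu K/S}$, while opened cells return about $\mu N$. The difference is largest when $\sqrt\mu$ is of order $(T/N)\sqrt{K/S}$. It is then of order $KT^2/(NS)$.

The planted arm is from Auer et al. (2002). Frozen rewards appear in the switching lower bounds of Geulen et al. (2010) and Altschuler and Talwar (2018). Gerchinovitz and Lattimore (2016) prove first-order lower bounds for classical bandits. The balance just described is what produces the product of the budgets.

**Lemma 3.** *Let $G\ge8K$. Let $w$ and $M$ satisfy $KT/G\le M\le2T$ and $(w-1)M\le T/16$. If the algorithm never opens more than $M$ cells, then*
$$R\ge\min\left\{2^{-9}\sqrt{\frac{KGT}M},\ \ 2^{-13}\frac{KT^2}{(w-1)M^2}\right\},$$
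*where the second term is infinite for $w=1$.*

The sequences in this lemma are binary. Two simpler constructions cover small $G$, and $N$ comparable to $T$.

**Lemma 4.** *(i) $R\ge\min(G,K)/8$. (ii) $R\ge2^{-13}\min(G,KT/S)$.*

Both lemmas are proved in Appendix B.

**Theorem 2.** *There is a universal constant $c>0$ such that, for all $K\ge2$, $S\ge1$, $1\le N\le T$ and $1\le G\le T$, every $(S,N)$-algorithm has $R\ge cF$. Consequently $R^*=\Theta(F)$.*

*Proof.* If $G<8K$, Lemma 4(i) gives $R\ge G/64$. Assume from now on that $G\ge8K$.

The algorithm opens at most $2N$ cells. Lemma 3 with $w=1$ and $M=\max(2N,KT/G)$ gives

$$R=\Omega\left(\min\big\{G,\sqrt{KGT/N}\big\}\right).\tag{4}$$

It remains to prove

$$R=\Omega\left(\min\big\{G,\ \sqrt{KGT/S},\ KT^2/(NS)\big\}\right).\tag{5}$$

Put $S'=\max(S,KT/G)\ge2$, so that $\sqrt{KGT/S'}=\min\{G,\sqrt{KGT/S}\}$. If $N\le S'$, then (4) implies (5). If $N>T/128$, then $KT^2/(NS)\le128KT/S$, and Lemma 4(ii) implies (5).

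Suppose finally that $S'<N\le T/128$. Take $w=\lceil N/S'\rceil$ and $M=8S'$. The play consists of at most $S+1$ runs of a constant pair. A run of $r$ proper duels meets at most $r/w+2$ periods and opens at most two cells in each. So the number of opened cells is at most
$$2\,(N/w+2S+2)\le8S'=M.$$
Moreover $KT/G\le M\le2T$ and $(w-1)M\le8N\le T/16$. Thus Lemma 3 applies, with $(w-1)M^2\le64NS'$. It gives
$$R=\Omega\left(\min\big\{\sqrt{KGT/S'},\ KT^2/(NS')\big\}\right).$$
Since $KT^2/(NS')=\min\{KT^2/(NS),\,GT/N\}$ and $GT/N\ge G$, this is (5). ∎

## 5. Examples

### 5.1. The resources needed for the REX3 guarantee

Suppose an $(S,N)$-algorithm guarantees regret $\lambda\sqrt{KG}$, and that this is nontrivial in the sense that $\lambda\sqrt{KG}<cG$. The REX3 guarantee corresponds to $\lambda$ of order $\sqrt{\ln K}$.

Theorem 2 gives $N\ge c^2T/\lambda^2$. It also gives either $S\ge c^2T/\lambda^2$ or $NS\ge(c/\lambda)T^2\sqrt{K/G}$. In both cases,
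$$S\ge\frac c\lambda\,T\sqrt{\frac KG}.$$
Conversely, $N=T$ and $S=\lceil T\sqrt{K/G}\rceil$ give regret $\mathcal O(\sqrt{KG})$.

At the optimal regret rate, then, the number of switches can be cut by a factor of order $\sqrt{G/K}$ and no more. The number of proper duels can be cut only by a constant factor.

### 5.2. The value of additional duels

Fix $K$ and take $G=T$ and $S=\lceil\sqrt T\rceil$. Formula (1) gives three regimes.

| Proper duels | Order of the minimax regret |
|---|---|
| $1\le N\le T^{1/2}$ | $T/\sqrt N$ |
| $T^{1/2}\le N\le T^{3/4}$ | $T^{3/4}$ |
| $T^{3/4}\le N\le T$ | $T^{3/2}/N$ |

Additional duels first help at the usual statistical rate. They then stop helping over a polynomially long range. Finally they help again, with twice the original exponent.

### 5.3. One-bit feedback

Suppose the feedback is a single sign $y_t\in\{-1,1\}$ with mean $x_{b_t}(t)-x_{a_t}(t)$, as in the linear link model of Ailon et al. (2014). For $G=T$, the rate (1) is unchanged. The lower bound carries over because the sign can be simulated from the exact difference. For the upper bound, the rewards $(1+x_i(t))/2$ and the feedback $y_t/2$ satisfy (3).

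## 6. Conclusion

We determined, up to constants, the minimax regret of adversarial utility-based dueling bandits under simultaneous limits on switches and proper duels. Besides the analogues of the known single-budget rates, there is a regime with regret $KT^2/(NS)$. In this regime the two resources can be exchanged at a constant product. The regret there also does not depend on $G$, so no algorithm can keep the improvement for small gains that REX3 enjoys. We did not optimize the numerical constants.

## Appendix A. Proof of Theorem 1

**Budgets.** Each block contains at most five runs of a constant pair. Each epoch contains at most $B+m-1$ proper duels. If $L\le T$, the real rounds meet at most $2T/B$ blocks and $2T/L$ epochs. This gives the stated counts.

For the regret, put $\kappa=2^{-12}$, so that $\beta KL=\kappa$. In Steps 1 to 4 we fix an epoch and condition on the past. Let $\Gamma$ be the learner's gain in the epoch, $\bar X=\frac1K\sum_iX_i$, and $g_i=\hat c_i+\beta\hat c_i^2$.

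Let $H$ and $\sigma$ be the expectations of $V$ and $\nu$ for the watched window, both counted as zero when there is no challenger. By (2),

$$m\sigma=\frac mL\sum_{a,b}p_aq_b(X_a+X_b)\le\gamma\left(\tfrac32P+\tfrac12\bar X\right)\le\tfrac32\gamma(P+\bar X).\tag{6}$$

**Step 1: the gain.** We have $\Gamma=X_a+\sum_{j=1}^mZ_j$, where $Z_j$ is the excess gain over arm $a$ in the selected window of block $j$. We set $Z_j=0$ when there is no challenger. In the watched window the excess is $Q_1/2$.

Given $(a,b)$, each window is $m-1$ times as likely to be used for a bet as to be watched. Lemma 2 therefore gives

$$\mathbb E\Gamma\ge P+\frac m{2L}\sum_{a,b}p_aq_b\ell_b(X_b-X_a)+(m-1)\left(\frac H8-\frac{3\sigma}8\right).$$

The double sum vanishes because $q_b\ell_b=Bp_b/4$. Since $m\ge2$,

$$\mathbb E(P-\Gamma)\le-\frac{mH}{16}+\frac{3m\sigma}8.\tag{7}$$

The second-moment bound of Lemma 2 also holds for the watched window, as $Q_1^2\le\ell V$. By Cauchy–Schwarz,
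$$\mathbb E\Big(\sum_jZ_j\Big)^2\le m\sum_j\mathbb EZ_j^2\le5mL(H+\sigma).$$
Using $V\ge Q_1^2/\ell_b$ and Jensen's inequality over the watched window,
$$H\ge\sum_{a,b}p_aq_b\frac{\ell_b}{L^2}(X_b-X_a)^2=\frac{\mathbb E(X_a-P)^2}{2mL}.$$
Combining these two bounds,

$$\mathbb E(P-\Gamma)^2\le14\,mL(H+\sigma).\tag{8}$$

**Step 2: the update.** From $|Y|\le\ell_b$ and (2), we get $\beta|\hat c_b|\le4\kappa$ and $\eta\sqrt{p_b}\,|\hat c_b|\le4\kappa$. Hence $g_i^2\le2\hat c_i^2$ and $\eta\sqrt{p_i}\,g_i\le\frac12$ for all $i$.

Let $\rho=Y^2/\ell_b\le B$, with $Y=\rho=0$ when there is no challenger. Given the arms and the watched window, $Y-Q_1$ is a sum of martingale differences. By (3), their total variance is at most $\ell_b\nu$. So $\mathbb E\rho\le H+\sigma$.

Define
$$A=\beta\sum_ip_i\hat c_i^2+2\eta\sum_ip_i^{3/2}g_i^2.$$
It is zero without a challenger. Otherwise (2) gives
$$0\le A\le16m^2\rho\left(\frac{\beta\ell_b}{p_b}+\frac{4\eta\ell_b}{\sqrt{p_b}}\right)\le80\kappa m\rho\le L.$$
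Also, $\langle p,\hat c\rangle=4mY$ is at most $4L$ in absolute value, and has mean zero by Lemma 1. Therefore

$$\mathbb EA\le80\kappa m(H+\sigma),\qquad\mathbb EA^2\le mL(H+\sigma),\qquad\mathbb E\langle p,\hat c\rangle^2\le16mL(H+\sigma).\tag{9}$$

**Step 3: the bets pay for the update.** Let
$$U=\langle p,\hat c\rangle+A+(1+\gamma)(P-\Gamma).$$
As $\gamma\le\frac12$, we have $|U|\le7L\le1/\beta$. By (8) and (9),
$$\mathbb EU^2\le3\left(16+1+\tfrac94\cdot14\right)mL(H+\sigma)\le146\,mL(H+\sigma).$$
Using (7), (9), $\beta L\le\kappa$, $226\kappa\le\frac1{16}$, and finally (6), we obtain
$$\mathbb EU+\beta\,\mathbb EU^2\le226\kappa m(H+\sigma)-\frac{mH}{16}+\frac{9m\sigma}{16}\le\frac58m\sigma\le\gamma(P+\bar X).$$
Since $e^v\le1+v+v^2$ for $v\le1$, the variable $\Lambda=U-\gamma(P+\bar X)$ satisfies $\mathbb Ee^{\beta\Lambda}\le1$.

**Step 4: the comparator.** Let $i^*$ be a best arm, which is fixed in advance. Let $u\in\Delta_\gamma$ put mass $1-\gamma$ on $i^*$ and spread the remaining mass $\gamma$ uniformly over all arms. Put $z=\langle u,\hat c\rangle$.

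Lemma 1 gives $\mathbb Ez=\langle u,X\rangle-P$, and Jensen's inequality gives $\langle u,g\rangle\ge z+\beta z^2$. Let $\Lambda'=\langle u,X\rangle-P-\langle u,g\rangle$. Since $e^{-v-v^2}\le1-v$ for $|v|\le\frac12$,
$$\mathbb Ee^{\beta\Lambda'}\le e^{\beta\mathbb Ez}(1-\beta\,\mathbb Ez)\le1.$$

**Step 5: summation.** The definitions give, in each epoch, the identity
$$\langle u,X\rangle-\gamma\bar X-(1+\gamma)\Gamma=\Big[\langle u-p,g\rangle-2\eta\sum_ip_i^{3/2}g_i^2\Big]+\Lambda+\Lambda'.$$
Appendix A.2 shows that

$$\sum_{\text{epochs}}\Big[\langle u-p,g\rangle-2\eta\sum_ip_i^{3/2}g_i^2\Big]\le\frac{2\sqrt K}\eta=\frac2\beta.\tag{10}$$

The terms $\langle u,X\rangle-\gamma\bar X$ sum to $(1-\gamma)\mathbb G_{max}$. Hence
$$(1+\gamma)(\mathbb G_{max}-\mathbb G_{alg})\le\frac2\beta+2\gamma\,\mathbb G_{max}+\sum\Lambda+\sum\Lambda'.$$

By Steps 3 and 4 and iterated conditioning, $e^{\beta\sum\Lambda}$ and $e^{\beta\sum\Lambda'}$ have mean at most one. By Jensen's inequality, both sums have nonpositive mean. By Markov's inequality, each exceeds $\beta^{-1}\ln(2/\delta)$ with probability at most $\delta/2$. As $2/\beta=2^{13}Km/\gamma$, both regret bounds follow. ∎

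### A.1. Proof of Lemma 2

Set $Q_{\ell+1}=0$ and $\pi_0=0$. Let $\xi,\zeta\in\{0,1\}$ indicate that $b$ is chosen before and after round $s$, respectively. Then
$$Z=\xi(Q_1-Q_s)+\tfrac12d_s+\zeta Q_{s+1}.$$
Given $s$, the means of $\xi$ and $\zeta$ are $\frac12$ and $\frac12(1+d_s)$. Use $2d_sQ_{s+1}=Q_s^2-Q_{s+1}^2-d_s^2$ and sum by parts:
$$\mathbb EZ=\frac{Q_1}2+\frac12\sum_s\pi_sd_sQ_{s+1}=\frac{Q_1}2+\frac14\sum_s(\pi_s-\pi_{s-1})Q_s^2-\frac14\sum_s\pi_sd_s^2.$$
We have $\pi_1=\frac1{2\ell}+\frac1{2\ell^2}$ and $\pi_s-\pi_{s-1}=\ell^{-2}$ for $s\ge2$. So the first sum on the right is at least $V/2$. Since $\pi_s\le\frac3{2\ell}$ and $d_s^2\le x_a(s)+x_b(s)$, the second is at most $3\nu/2$. This proves the bound on $\mathbb EZ$.

Next, $Z=\xi Q_1+(\zeta-\xi)Q_s+(\frac12-\zeta)d_s$. Therefore
$$\mathbb EZ^2\le3\Big(Q_1^2+\frac3{2\ell}\sum_sQ_s^2+\frac{3\nu}8\Big)\le5\ell(V+\nu).\qquad∎$$

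### A.2. Proof of eq. (10)

This is the usual potential argument, written for increments of either sign. Let $\Phi(C)$ be the maximum in step 1, attained at $p$. For $v\in\Delta_\gamma$ put $r_i=\sqrt{v_i}-\sqrt{p_i}$. Then
$$2\sqrt{v_i}=2\sqrt{p_i}+\frac{v_i-p_i}{\sqrt{p_i}}-\frac{r_i^2}{\sqrt{p_i}},\qquad v_i-p_i=2\sqrt{p_i}\,r_i+r_i^2.$$
The optimality of $p$ gives $\sum_i(v_i-p_i)\big(C_i+\frac1{\eta\sqrt{p_i}}\big)\le0$. Hence
$$\langle v,C+g\rangle+\frac2\eta\sum_i\sqrt{v_i}\le\Phi(C)+\langle p,g\rangle+\sum_i\left[2\sqrt{p_i}\,g_ir_i-\Big(\frac1{\eta\sqrt{p_i}}-g_i\Big)r_i^2\right].$$
Since $\eta\sqrt{p_i}\,g_i\le\frac12$, maximizing over $r_i$ bounds each bracket by $2\eta p_i^{3/2}g_i^2$. Thus
$$\Phi(C+g)-\Phi(C)\le\langle p,g\rangle+2\eta\sum_ip_i^{3/2}g_i^2.$$
Sum over the epochs, and use $\Phi(0)=2\sqrt K/\eta$ and $\Phi(C)\ge\langle u,C\rangle$. ∎

## Appendix B. Proofs for the Lower Bound

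### B.1. Proof of Lemma 3

**Parameters.** The hypotheses imply

$$wM\le2T\qquad\text{and}\qquad G/w\ge16.\tag{11}$$

For $w=1$ this is immediate. For $w\ge2$ it follows from $w\le2(w-1)\le T/(8M)\le G/(8K)$. Set
$$\varepsilon=\min\left\{\frac1{16}\sqrt{\frac{KG}{TM}},\ \frac{KT}{256(w-1)M^2}\right\},\qquad\mu=\frac{16M\varepsilon^2}K.$$
By the hypotheses, both terms of the minimum are at least $K/(16M)$. Consequently

$$\frac K{16M}\le\varepsilon\le\mu\le\frac G{16T}\le\frac1{16},\qquad\mu(w-1)M\le\frac{\varepsilon T}{16}.\tag{12}$$

We must show that $R\ge\varepsilon T/32$.

**Environments.** Under $\mathbb P_0$, the cells carry independent Bernoulli values of mean $\mu-\varepsilon$. Under $\mathbb P_j$, the cells of arm $j$ have mean $\mu$ instead. An arm's reward throughout a period is the value of its cell.

Let the *record* consist of the algorithm's random seed and the values of the cells opened so far. It determines all past feedback, since an arm dueling itself returns zero. Hence it also determines the next pair. Given the record, each unopened cell has its original distribution.

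Let $M_j$ be the number of opened cells of arm $j$, and let
$$T_j=\tfrac12\sum_{t\le T'}\big(\mathbf 1\{a_t=j\}+\mathbf 1\{b_t=j\}\big).$$
Then $\sum_jM_j\le M$ and $\sum_jT_j=T'$.

**The better arm is not found.** By the chain rule, the relative entropy of the final record under $\mathbb P_0$ with respect to $\mathbb P_j$ is
$$\mathbb E_0[M_j]\ \mathrm{kl}(\mu-\varepsilon,\mu)\le\mathbb E_0[M_j]\,\frac{\varepsilon^2}{\mu(1-\mu)}\le\frac{K\,\mathbb E_0M_j}{8M}.$$
Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+T'\sqrt{K\,\mathbb E_0M_j/(16M)}$. Averaging over $j$ and using concavity,
$$\frac1K\sum_j\mathbb E_jT_j\le\frac{T'}K+\frac{T'}4\le\frac{3T'}4.$$
Fix $j$ with $\mathbb E_jT_j\le3T'/4$.

**Opened cells return little.** Split the gain according to whether the cell being played was opened in an earlier round. Cells not yet opened contribute at most $(\mu-\varepsilon)T'+\varepsilon\,\mathbb E_jT_j$ in expectation.

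After the round in which it is opened, a cell contributes at most $w-1$ times its value. The decision to open it is made before that value enters the record. So the expected sum of the values of opened cells is at most $\mu M$.

Since $\mathbb E_j\mathbb G_{max}\ge\mu T'$, it follows from (12) that

$$\mathbb E_j[\mathbb G_{max}-\mathbb G_{alg}]\ge\frac{\varepsilon T'}4-\mu(w-1)M\ge\frac{\varepsilon T}{16}.\tag{13}$$

**The constraint on $\mathbb G_{max}$.** The left side of (13) is at most $R+\mathbb E_j[\mathbb G_{max}\mathbf 1\{\mathbb G_{max}>G\}]$. Let $J_i$ be the number of cells of arm $i$ with value one. Then $J_i\mathbf 1\{J_i>G/w\}\le e^{2J_i-G/w}$. Since $\mu n\le G/(16w)$,
$$\mathbb E_je^{2J_i}\le e^{(e^2-1)\mu n}\le e^{G/(2w)}.$$
By (11) and (12), $\varepsilon T\ge Kw/32$. Summing over the arms therefore gives
$$\mathbb E_j[\mathbb G_{max}\mathbf 1\{\mathbb G_{max}>G\}]\le Kw\,e^{-G/(2w)}\le Kw\,e^{-8}\le\frac{\varepsilon T}{32}.$$
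Together with (13), this yields $R\ge\varepsilon T/32$. ∎

### B.2. Proof of Lemma 4

**(i)** Let $w=\lfloor\min(G,K/2)\rfloor\ge1$. Give a uniformly random arm reward one in the first $w$ rounds, and set all other rewards to zero.

Until it has played this arm, the algorithm behaves as on the all-zero sequence. There it plays at most $2(t-1)$ arms before round $t$. Its expected gain at round $t$ is therefore at most $(2(t-1)+1)/K$. The total is at most $w^2/K\le w/2$. Hence $R\ge w/2\ge\min(G,K)/8$.

**(ii)** Let $w=\lfloor\min\{G,KT/(128S)\}\rfloor$. If $w=0$, then $KT/S<128$ and (i) suffices. Otherwise $n\ge T/(2w)\ge64S/K$, and it is enough to prove $R>w/32$. Suppose that $R\le w/32$.

In the base sequence, arm 1 has reward $1/(2n)$ in each of the first $T'$ rounds, and all other rewards are zero. Its best gain is $w/2\le G$. With $T_j$ as above, the expected regret on this sequence is $\frac1{2n}\mathbb E\sum_{j\ge2}T_j$. So $\mathbb E\sum_{j\ge2}T_j\le nw/16$.

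Call a cell of an arm $j\ge2$ *touched* if $j$ is played at least once in its period. There are two kinds of touched cells.

- The arm is played throughout the period. Such a cell contributes at least $w/2$ to $T_j$, so there are at most $n/8$ of them in expectation.
- The arm enters or leaves the pair at a switch inside the period. A switch involves at most four arms, so there are at most $4S\le(K-1)n/8$ of them.

Among the $(K-1)n$ cells of arms $j\ge2$, one is therefore touched with probability at most $1/4$. Raise the rewards of that cell to one. The new sequence has $\mathbb G_{max}=w\le G$.

The algorithm behaves as before until it first touches this cell, so it still does so with probability at most $1/4$. Its expected gain is at most $w/2+w/4$. Thus $R\ge w/4$, a contradiction. ∎
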